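\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A parity proof of the boost-invariance impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CLYZZ} strengthen the Roth Impossibility Theorem by showing that a
stable mechanism $\varphi$ for the marriage market, defined on all strict
preferences, cannot be $\varphi$-boost-invariant. Their proof combines deferred
acceptance, the rural hospital theorem, the lattice theorem and an example with
three men and three women. This paper gives a two-paragraph proof from the
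definitions, based on the fact that three agents cannot be paired off among
themselves. The proof covers every market with at least two agents on each
side, and these are exactly the markets in which the theorem is true. With at
least three agents on each side, a small change makes it work without outside
options.
\end{abstract}

%===============================================
\section{Introduction}
%===============================================

This paper concerns the marriage market of \citet{GS}, in which men and women
have strict preferences over each other and over remaining single. A matching
is stable if nobody would rather be single and no man and woman would both
rather be with each other. A stable mechanism collects the agents' preferences
and returns a matching that is stable for what they report. The Roth
Impossibility Theorem \citep{Roth82} says that such a mechanism cannot, in
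general, be strategy-proof.

\citet{CLYZZ} show that the conflict survives a weakening of
strategy-proofness. Suppose that an agent moves her assigned partner weakly up
her list, leaves the positions above that partner as they were, and arranges
the rest as she likes. A mechanism $\varphi$ is
\emph{$\varphi$-boost-invariant} if this never changes her partner. These
misrepresentations come from \citet{Chen17}, and the axiom comes from the work
of \citet{CJZZ} on housing markets. The main theorem of \citet{CLYZZ} is that
the axiom is incompatible with stability.

Their proof has two steps. The first shows that a stable mechanism satisfying
the axiom must be the woman-optimal one. It draws on the deferred acceptance
algorithm and its optimality, the rural hospital theorem \citep{Roth86}, and
the lattice theorem \citep{RS}. The second step computes the woman-optimal
stable matching at two profiles of a market with three men and three women, and
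finds a violation of the axiom.

The proof given here needs neither step and quotes no theorem. Two men and two
women sit around a table, each wanting the neighbor on the right. One of them
must be disappointed, and we let that agent reject everyone but her first
choice. Stability forces each of the other three to marry someone at the table.
Since three is odd, she is married too, necessarily to her first choice.
Returning to her original list is now a boost, and it changes her partner.

Several ingredients are borrowed. The four-agent profile and the shortened list
are those of the textbook proof of Roth's theorem
\citep[Theorem 4.4]{RS}. That proof determines the stable matchings before and
after the deviation, and its conclusion is manipulability, which does not in
itself contradict the axiom. The idea of applying the axiom at the
\emph{truncated} profile appears in Step 1 of \citet{CLYZZ}. What we add is the
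observation that these ingredients already prove the theorem, together with a
parity count that makes it unnecessary to determine any set of stable
matchings, whatever the size of the market.

Two other lines of work are close. The first studies uniqueness, following
\citet{AB}. In matching with contracts, \citet[Section 4.3]{Zhang} shows that a
stable mechanism that is invariant to doctors' truncations, in his sense, must
equal the doctor-optimal stable mechanism when the latter exists. Applying this
to each side of a marriage market gives another route to the theorem, by way of
a general uniqueness lemma and the existence of side-optimal stable matchings.
The second studies lists with a single name. \citet[Proposition 5]{Papai} shows
that under a stable mechanism an agent can secure any attainable partner by
listing that partner alone. Her argument relies on the rural hospital theorem,
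and our parity count replaces it in the one instance that we need. We know of
no written proof of the theorem of \citet{CLYZZ} other than their own.

Section \ref{sec:model} sets out the model, Section \ref{sec:main} contains the
proof, and Section \ref{sec:conclusion} concludes.

%===============================================
\section{Model}\label{sec:model}
%===============================================

We keep the model and notation of \citet{CLYZZ}. There are disjoint finite sets
$M$ of men and $W$ of women, and $\mathcal I=M\cup W$. The side opposite to
agent $i$ is $X_i$. A \textbf{preference} of $i$ is a strict linear order on
$X_i\cup\{i\}$, where $i$ stands for remaining single. Preferences are written
$\succ_i$ or $P_i$, and $P_i(j)$ is the \textbf{rank} of $j$ in $P_i$, rank $1$
being the \textbf{first choice}. The set of all preference profiles is
$\mathcal P$. Replacing $\succ_i$ by $P_i$ in the profile $\succ$ gives the
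profile $(P_i,\succ_{-i})$.

A \textbf{matching} $\mu$ gives each agent $i$ an assignment
$\mu_i\in X_i\cup\{i\}$, in such a way that $\mu_i=j$ implies $\mu_j=i$. At a
profile $\succ$, the matching is \textbf{individually rational} if no agent $i$
has $i\succ_i\mu_i$, and a pair $(m,w)\in M\times W$ \textbf{blocks} it if
$w\succ_m\mu_m$ and $m\succ_w\mu_w$. It is \textbf{stable} if it is
individually rational and no pair blocks it.

A \textbf{mechanism} $\varphi$ selects a matching $\varphi(\succ)$ at each
${\succ}\in\mathcal P$, and $\varphi_i(\succ)$ is the assignment of $i$. The
mechanism is \textbf{stable} if $\varphi(\succ)$ is stable at $\succ$ for every
$\succ$. It is \textbf{strategy-proof} if there are no $\succ$, $i$ and $P_i$
with $\varphi_i(P_i,\succ_{-i})\succ_i\varphi_i(\succ)$.

\begin{Definition}[$(\varphi,\succ)$-boost misrepresentation]\label{def:boost}
A preference $P_i$ is a \textbf{$(\varphi,\succ)$-boost misrepresentation} of
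agent $i$ if every $j\in X_i\cup\{i\}$ that $P_i$ ranks above
$\varphi_i(\succ)$ has the same rank in $P_i$ as in $\succ_i$.
\end{Definition}

\begin{Remark}\label{rem:top}
A preference that ranks $\varphi_i(\succ)$ first satisfies Definition
\ref{def:boost} vacuously. The definition does not ask the rank of
$\varphi_i(\succ)$ to rise strictly, and that rank is unchanged in each of the
boosts used in the original proof.
\end{Remark}

\begin{Definition}[$\varphi$-boost-invariance]\label{def:inv}
A mechanism $\varphi$ is \textbf{$\varphi$-boost-invariant} if
\[
\varphi_i(P_i,\succ_{-i})=\varphi_i(\succ)
\]
whenever ${\succ}\in\mathcal P$, $i\in\mathcal I$, and $P_i$ is a
$(\varphi,\succ)$-boost misrepresentation of $i$.
\end{Definition}

\subsection{Truncation vs.\ Undoing a Truncation}

A truncation \citep{RV} moves the option of remaining single up an agent's
list. \citet{CLYZZ} point out that a truncation need not be a boost
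misrepresentation. The example below, which serves only as an illustration,
shows that undoing it may nevertheless be one.

\begin{Example}\label{ex:table}
Take the following profile $\succ$ and truncation $P_{w_1}$.
\begin{center}
\begin{tabular}{cccc|c}
$\succ_{m_1}$ & $\succ_{w_1}$ & $\succ_{m_2}$ & $\succ_{w_2}$ & $P_{w_1}$\\
\hline
$w_1$ & $m_2$ & $w_2$ & $m_1$ & $m_2$\\
$w_2$ & $m_1$ & $w_1$ & $m_2$ & $w_1$\\
$m_1$ & $w_1$ & $m_2$ & $w_2$ & $m_1$
\end{tabular}
\end{center}
Suppose that $\varphi$ matches $w_1$ with $m_1$ at $\succ$ and with $m_2$ at
$P=(P_{w_1},\succ_{-w_1})$. Then $P_{w_1}$ is not a $(\varphi,\succ)$-boost
misrepresentation, since it lowers $m_1$. But $\succ_{w_1}$ is a
$(\varphi,P)$-boost misrepresentation, since it ranks $m_2$ first.
\end{Example}

%===============================================
\section{The Main Result}\label{sec:main}
%===============================================

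\citet{CLYZZ} state their theorem without specifying the size of the market,
and their counterexample has three agents on each side. We first record which
markets have to be excluded. The proof of Theorem \ref{thm:main} does not use
this proposition.

\begin{Proposition}\label{prop:small}
If one side has at most one agent, then some stable mechanism $\varphi$ is
$\varphi$-boost-invariant.
\end{Proposition}

\begin{proof}
If a side is empty, everyone is always single. Otherwise let $M=\{m\}$, by
symmetry, and let $A$ be the set of women who rank $m$ above remaining single.
Let $\varphi$ give $m$ his favorite element of $A\cup\{m\}$ and leave everyone
else single. This mechanism is stable.

Under $\varphi$, each agent receives his or her favorite element of a menu that
depends only on the others' reports. The menu of $m$ is $A\cup\{m\}$. The menu
of a woman $w$ is $\{m,w\}$ if $m$ ranks her above every element of
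$(A\setminus\{w\})\cup\{m\}$, and is $\{w\}$ otherwise. Let a
$(\varphi,\succ)$-boost misrepresentation $P_i$ put $\varphi_i(\succ)$ at rank
$k$. Its first $k-1$ entries are also the first $k-1$ entries of $\succ_i$.
They therefore lie above $\varphi_i(\succ)$ in $\succ_i$ and are not on $i$'s
menu. Hence $i$ still receives $\varphi_i(\succ)$.
\end{proof}

\subsection{The Impossibility Theorem by Parity}

\begin{Theorem}[\citealp{CLYZZ}]\label{thm:main}
If $|M|\ge2$ and $|W|\ge2$, then no stable mechanism $\varphi$ is
$\varphi$-boost-invariant.
\end{Theorem}

\begin{proof}
Let $\varphi$ be stable. Seat two men and two women alternately around a table,
and let $\succ$ be any profile in which each of the four ranks the right-hand
neighbor first and the left-hand neighbor second. These first choices are never
mutual, so some seated agent $i$, with right-hand neighbor $r$, has
$\varphi_i(\succ)\ne r$. Let $P_i$ rank $r$ first and remaining single second,
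and put $P=(P_i,\succ_{-i})$.

At $\varphi(P)$, every seated agent $j\ne i$ is matched with a neighbor:
otherwise $j$ would block with the left-hand neighbor, whose first choice at
$P$ is $j$. These three agents cannot be paired off among themselves, so one of
them is matched with $i$. Individual rationality then gives $\varphi_i(P)=r$.
Since $\succ_i$ ranks $r$ first, it is a $(\varphi,P)$-boost misrepresentation
of $i$. Yet reporting it changes the assignment of $i$ from $r$ to
$\varphi_i(\succ)\ne r$.
\end{proof}

\begin{Remark}
The proof uses less than the theorem assumes. Of stability, it needs individual
rationality and the absence of blocking pairs in which one member is the
other's first choice. Of the axiom, it needs only that an agent who receives
her first choice keeps that partner when she reorders the rest of her list. The
preferences of agents away from the table are arbitrary. Since $i$ gains by
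reporting $P_i$ at $\succ$, the proof also shows that $\varphi$ is not
strategy-proof.
\end{Remark}

\subsection{Markets without Outside Options}

A market has \textbf{no outside options} if only preferences that rank
remaining single last are admissible. Mechanisms are then defined on admissible
profiles, and Definition \ref{def:inv} is imposed only for admissible profiles
and misrepresentations. Strategy-proofness on this domain is studied by
\citet{Roth82} and \citet{ST}. Step 1 of the original proof is unavailable
here, because it uses truncations. In the parity proof, an agent away from the
table can take the place of remaining single.

\begin{Proposition}\label{prop:complete}
In a market with no outside options, if $|M|\ge3$ and $|W|\ge3$, then no stable
mechanism $\varphi$ is $\varphi$-boost-invariant.
\end{Proposition}

\begin{proof}
Let $\varphi$ be stable. Choose an admissible profile $\succ$ as in the proof
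of Theorem \ref{thm:main}, in which moreover every unseated agent ranks the two
seated members of the opposite side first and second. Choose $i$ and $r$ as
before, and pick an unseated agent $o\in X_i$. Let $P_i$ be admissible with $r$
first and $o$ second, and put $P=(P_i,\succ_{-i})$.

As before, at $\varphi(P)$ each seated $j\ne i$ is matched with a neighbor, so
by parity the four seated agents are matched among themselves. Thus $o$ prefers
$i$ to $\varphi_o(P)$. Since $i$ and $o$ do not block, $P_i$ ranks
$\varphi_i(P)$ above $o$, that is, $\varphi_i(P)=r$. Again $\succ_i$ is a
$(\varphi,P)$-boost misrepresentation that changes the assignment of $i$.
\end{proof}

%===============================================
\section{Conclusion}\label{sec:conclusion}
%===============================================

On the domain of all strict preferences, stability and
$\varphi$-boost-invariance are incompatible exactly when each side has at least
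two agents. The proof of the incompatibility compares two profiles, uses one
blocking argument and applies the axiom once. It needs none of the structure
theory of stable matchings.

The longer argument of \citet{CLYZZ} yields a by-product that ours does not:
when the axiom is imposed on the women alone, the woman-optimal mechanism is
the only stable candidate. The impossibility theorem turns out not to require
this fact.

\begin{thebibliography}{99}

\bibitem[Alcalde and Barber\`a(1994)]{AB}
Alcalde, J. and Barber\`a, S. (1994). Top dominance and the possibility of
strategy-proof stable solutions to matching problems.
\emph{Economic Theory}, 4, 417--435.

\bibitem[Q.~Chen et~al.(2024)]{CLYZZ}
Chen, Q., Li, Y., Yin, X., Zhang, L. and Zhou, S. (2024). The Machiavellian
frontier of stable mechanisms. arXiv preprint, first posted May 2024.

\bibitem[Y.~Chen(2017)]{Chen17}
Chen, Y. (2017). New axioms for deferred acceptance.
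\emph{Social Choice and Welfare}, 48, 393--408.

\bibitem[Y.~Chen et~al.(2024)]{CJZZ}
Chen, Y., Jiao, Z., Zhang, C. and Zhang, L. (2024). The Machiavellian frontier
of top trading cycles. Working paper.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of
marriage. \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[P\'apai(2026)]{Papai}
P\'apai, S. (2026). Singleton-attainability and transparent access in matching.
arXiv:2609.27293.

\bibitem[Roth(1982)]{Roth82}
Roth, A.~E. (1982). The economics of matching: stability and incentives.
\emph{Mathematics of Operations Research}, 7, 617--628.

\bibitem[Roth(1986)]{Roth86}
Roth, A.~E. (1986). On the allocation of residents to rural hospitals: a
general property of two-sided matching markets.
\emph{Econometrica}, 54, 425--427.

\bibitem[Roth and Sotomayor(1990)]{RS}
Roth, A.~E. and Sotomayor, M. (1990). \emph{Two-Sided Matching: A Study in
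Game-Theoretic Modeling and Analysis}. Cambridge University Press.

\bibitem[Roth and Vande~Vate(1991)]{RV}
Roth, A.~E. and Vande Vate, J.~H. (1991). Incentives in two-sided matching with
random stable mechanisms. \emph{Economic Theory}, 1, 31--44.

\bibitem[Sirguiado and Torres-Mart\'{\i}nez(2024)]{ST}
Sirguiado, C.~J. and Torres-Mart\'{\i}nez, J.~P. (2024). Strategic behavior in
one-to-one matching markets without outside options.
\emph{Games and Economic Behavior}, 148, 385--397.

\bibitem[Zhang(2021)]{Zhang}
Zhang, J. (2021). Strategy-proof allocation with outside option.
arXiv:2009.05311.

\end{thebibliography}

\end{document}
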